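# The Approximation Threshold of Min-Max Multiple Kernel K-means

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well min-max multiple kernel $k$-means can be solved in polynomial time. The task is to find one partition into $k$ clusters whose kernel $k$-means loss is small under the worst weighting of $m$ base kernels. To our knowledge, the only previous guarantee was the factor $O(m)$ obtained by averaging the kernels. We give a randomized $O(\log m/\log\log\log m)$-approximation algorithm that uses no extra clusters and makes no assumption on the kernels. We prove that this order is optimal unless NP has randomized quasi-polynomial-time algorithms. For the $\ell_q$-norm of the losses, the threshold is $\Theta(q/\log\log q)$. In particular, the objective with $\ell_2$-constrained kernel weights has a constant-factor approximation for any number of kernels.

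## 1. Introduction

Multiple kernel clustering seeks one partition of a sample that is described by several kernel matrices, usually one per view. Multiple kernel $k$-means (MKKM) (Huang et al., 2012) lets the kernel weights and the partition cooperate. Its solution can therefore fit one view and neglect the others.

Two later methods set the weights against the partition. MKKM-MM (Bang et al., 2018) minimizes the loss under the worst weights. SimpleMKKM (Liu et al., 2020) chooses the weights that minimize the best attainable kernel alignment, and the consistency of these weights has since been studied (Liang et al., 2023). Both methods aim at clusters that do not depend on a favourable weighting.

However, both replace the partition by an orthonormal matrix and apply $k$-means afterwards. Nothing guarantees that the resulting clusters have the robustness that was optimized. It has thus remained unknown whether a partition that is good for every weighting can be found efficiently, even when one exists.

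In this paper, we answer this question up to a constant factor. Our algorithm alternates between a convex relaxation and the detection of *cores*, which are sets that the relaxation treats almost as clusters. Far from the cores, the relaxation spends more clusters than it needs, and we use the surplus to round it within a constant factor in all kernels at once. We then dissolve a random set of cores and reassign their points at random. These two nested random choices cost a factor $\log m/\log\log\log m$. A matching reduction shows that the cost is unavoidable.

## 2. Related Work

This section reviews the min-max variants of MKKM and the approximation results closest to ours.

### 2.1. MKKM and Its Min-Max Variants

Let $\mathbf K_1,\dots,\mathbf K_m$ be positive semidefinite $n\times n$ matrices. For a partition $\Pi$ of $[n]$, let $\mathbf P_\Pi$ have entry $1/|S|$ at $(i,j)$ if $i,j$ lie in the same cluster $S$, and $0$ otherwise. The loss of $\Pi$ in view $p$ is

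$$\ell_p(\Pi)=\mathrm{Tr}\big(\mathbf K_p(\mathbf I-\mathbf P_\Pi)\big). \tag{1}$$

It equals the sum of squared distances to the cluster centroids in the $p$-th feature space. We write $\boldsymbol\ell(\Pi)$ for the vector of losses.

The methods above relax $\mathbf P_\Pi$ to $\mathbf H\mathbf H^\top$ with $\mathbf H^\top\mathbf H=\mathbf I_k$. MKKM-MM solves $\min_{\mathbf H}\max_{\boldsymbol\gamma}\sum_p\gamma_p\mathrm{Tr}(\mathbf K_p(\mathbf I-\mathbf H\mathbf H^\top))$ over nonnegative weights in the $\ell_2$ ball. SimpleMKKM solves $\min_{\boldsymbol\gamma}\max_{\mathbf H}\sum_p\gamma_p^2\mathrm{Tr}(\mathbf K_p\mathbf H\mathbf H^\top)$ over the simplex. This relaxation cannot certify an approximation ratio for the loss, since its optimal loss is zero on any kernel of rank $k$.

### 2.2. Approximation Algorithms for Robust Clustering

A single kernel admits a constant-factor approximation (Kanungo et al., 2004). Applying it to $\sum_p\mathbf K_p$ approximates $\min_\Pi\|\boldsymbol\ell(\Pi)\|_q$ within $O(m^{1-1/q})$.

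Robust, or socially fair, clustering has $m$ groups of points in *one* metric. It has an $O(\log m/\log\log m)$-approximation (Makarychev and Vakilian, 2021), which matches the lower bound of Bhattacharya et al. (2014). Norm objectives and extra centers are treated by Chlamtáč et al. (2022) and Ghadiri et al. (2022). These algorithms rely on every point having a nearest center, a notion that is lost when the views disagree.

Chakrabarty et al. (2025) allow several metrics, but share only the centers and let the assignment vary with the metric. Their problem has no finite approximation for three metrics unless P = NP. Kumar and Kannan (2010) and Sinop (2016) study clustering in the spectral norm, which is related to our Theorem 2.

## 3. CoreMKKM: Min-Max MKKM through Cores

We begin with the problem and the guarantee. We then define the cores and the relaxation built on them, and describe the algorithm.

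### 3.1. Problem Formulation

Let $1/q+1/q^*=1$ and $\Theta_q=\{\boldsymbol\gamma\ge0:\|\boldsymbol\gamma\|_{q^*}\le1\}$. We study

$$\min_{|\Pi|\le k}\ \max_{\boldsymbol\gamma\in\Theta_q}\ \mathrm{Tr}\Big(\sum\nolimits_p\gamma_p\mathbf K_p(\mathbf I-\mathbf P_\Pi)\Big)=\min_{|\Pi|\le k}\|\boldsymbol\ell(\Pi)\|_q . \tag{2}$$

The case $q=2$ is MKKM-MM over actual partitions. The case $q=\infty$ is the worst loss over the simplex, whether the weights enter linearly or squared.

**Theorem 1.** *For every integer $q\ge2$, a randomized polynomial-time algorithm approximates Eq. (2), with high probability, within $C\,q/\ln\ln(q+16)$, where $C$ is an absolute constant. For $q=\infty$ it achieves $O(\log m/\log\log\log m)$.*

The guarantee has three features. (1) It does not depend on $n$ or $k$, nor on $m$ when $q$ is fixed. (2) After rescaling the kernels, it approximately meets any separate positive loss budgets that some $k$-partition meets. (3) Its order is optimal, as Section 5 shows.

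One subroutine rounds soft clusterings when spare clusters are available. A *soft $k$-clustering* is a nonnegative matrix $\mathbf X$ with unit row sums and $\sum_l\max_iX_{il}\le k$. Discard its zero columns and put $\mathbf M_{\mathbf X}=\mathbf X\,\mathrm{diag}(\mathbf X^\top\mathbf 1)^{-1}\mathbf X^\top$. For a kernel $\mathbf K$ with feature vectors $\mathbf x_i$,

$$\mathrm{Tr}\big(\mathbf K(\mathbf I-\mathbf M_{\mathbf X})\big)=\sum\nolimits_l\min_{\mathbf c}\sum\nolimits_iX_{il}\|\mathbf x_i-\mathbf c\|^2 . \tag{3}$$

**Theorem 2.** *Given a soft $k$-clustering $\mathbf X$ and an integer $r\ge k$, one can find in polynomial time a partition $\Pi$ with at most $r$ clusters such that*

$$\mathbf I-\mathbf P_\Pi\preceq \frac{Cr}{r-k+1}\,(\mathbf I-\mathbf M_{\mathbf X}).$$

The proof is deferred to the appendix.

Theorem 2 also compares the two orders of play, weights first as in SimpleMKKM and partition first as in MKKM-MM. Every convex combination of $k$-partition matrices has the form $\mathbf M_{\mathbf X}$. The minimax theorem therefore gives

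$$\min_{|\Pi|\le r}\max_{\boldsymbol\gamma\in\Theta_q}\boldsymbol\gamma^\top\boldsymbol\ell(\Pi)\le\frac{Cr}{r-k+1}\max_{\boldsymbol\gamma\in\Theta_q}\min_{|\Pi|\le k}\boldsymbol\gamma^\top\boldsymbol\ell(\Pi).$$

For $q=\infty$ this order is attained. Take $n=m=r+1$ and $\mathbf K_p=\mathbf e_p\mathbf e_p^\top$. A uniformly random partition into $k$ clusters has expected loss $(r+1-k)/(r+1)$ in each view. Every partition into at most $r$ clusters has loss at least $1/2$ in some view. So with $r=k$ the two orders can differ by a factor $\Omega(k)$, and Theorem 1 needs a stronger relaxation.

### 3.2. The Calculation of Cores

Fix an integer $q\ge2$, and let $\|\cdot\|$ denote the $\ell_q$-norm on $\mathbb R^m$. Scale the kernels so that some partition $\Pi^*$ with at most $k$ clusters has $\|\boldsymbol\ell(\Pi^*)\|\le1$. Section 3.4 explains how the scale is found.

Let $d_p(i,j)$ be the *squared* distance in view $p$, and let $\mathbf d(i,j)=(d_p(i,j))_p$. A set used as an argument of $d_p$ stands for its centroid. For a matrix $\mathbf M$, we write $M(S,T)=\sum_{i\in S,j\in T}M_{ij}$.

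Let $\mathcal T$ be a family of disjoint nonempty sets with union $U$. Define $\mathcal R(\mathcal T)$ as the set of symmetric nonnegative matrices $\mathbf M$ with unit row sums that satisfy

$$\Big\|\sum\nolimits_{ij}M_{ij}\mathbf d(i,j)\Big\|\le2,\qquad \sum\nolimits_{ij}M_{ij}\|\mathbf d(i,j)\|^q\le4^q, \tag{4}$$

and for which there exist $y_j\ge0$, $z_T\in[0,1]$ and $G_{ij}\in[0,M_{ij}]$ $(i\in T\in\mathcal T,\ j\notin T)$ with

$$\sum\nolimits_jy_j+\sum\nolimits_T(1-z_T)\le k, \tag{5}$$

$$\sum\nolimits_j(M_{ij}-y_j)_+\le2M(i,U)\quad\text{for all } i, \tag{6}$$

$$G(i,T^c)=z_T/2\quad(i\in T),\qquad G(T,j)\le z_T\quad(j\notin T), \tag{7}$$

$$\sum\nolimits_Tz_T^{1-q}\Big\|\sum\nolimits_{i\in T,j\notin T}G_{ij}\mathbf d(i,j)\Big\|^q\le2^q . \tag{8}$$

Terms with $z_T=0$ count as zero. Each term of Eq. (8) is the perspective of a convex function, so $\mathcal R(\mathcal T)$ is convex.

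**Lemma 1.** *For every $\mathcal T$, we have $\mathbf P_{\Pi^*}\in\mathcal R(\mathcal T)$.*

*Proof.* Put $\mathbf M=\mathbf P_{\Pi^*}$. The first sum in Eq. (4) is $2\boldsymbol\ell(\Pi^*)$. The triangle inequality through the centroids gives $\sum_{ij}M_{ij}d_p(i,j)^q\le4^q\ell_p(\Pi^*)^q$. Thus Eq. (4) holds.

Say that $T$ owns a cluster $S$ if $|S\cap T|>|S|/2$. Put $y_j=1/|S|$ if $j$ lies in an unowned cluster $S$, and $y_j=0$ otherwise. Put $z_T=1$ if $T$ owns no cluster, and $z_T=0$ otherwise. Eq. (5) counts clusters. The left side of Eq. (6) is $0$ for $i$ in an unowned cluster. For other $i$ it is $1$, and $M(i,U)>1/2$.

If $z_T=1$, each $i\in T$ has $M(i,T^c)\ge1/2$. Scale this part of row $i$ down to mass $1/2$ to obtain row $i$ of $\mathbf G$. Set the other rows to zero. Then Eq. (7) holds. Eq. (8) follows from Eq. (4), since $\sum_T\|\mathbf v_T\|^q\le\|\sum_T\mathbf v_T\|^q$ for nonnegative vectors. ∎

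We now extract a family $\mathcal T$ from a matrix $\mathbf M$. Fix

$$\delta=10^{-4},\qquad\eta=\delta/40,\qquad\zeta=\eta/15.$$

Let $T_i=\{j:\sum_l\min(M_{il},M_{jl})\ge3/4\}$. These are the points whose rows are within total variation distance $1/4$ of row $i$. Call $i$ a *seed* if

$$M(i,T_i^c)+M^3(i,T_i^c)\le\delta,$$

where powers are matrix powers. Let $\mathcal T(\mathbf M)$ be a maximal disjoint family of sets $T_i$ with $i$ a seed. Its members are the *cores*.

**Lemma 2.** *Let $U$ be the union of the cores, and let $T$ be a core. Then:*

*(a) $M(T,T^c)\le2\delta|T|$.*

*(b) $(\mathbf M^2)_{jj'}\ge1/(5|T|)$ for all $j,j'\in T$.*

*(c) Every seed $i$ has $M(i,U)\ge1/2-\delta$.*

*Proof.* Let $T=T_i$ with $i$ a seed. For $j\in T$, we have $\sum_{l\in T}\min(M_{il},M_{jl})\ge3/4-\delta$. Cauchy–Schwarz gives $(\mathbf M^2)_{ij}\ge1/(2|T|)$. Hence $\delta\ge M^3(i,T^c)\ge M(T,T^c)/(2|T|)$, which is (a).

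For $j,j'\in T$, we have $\sum_l\min(M_{il},M_{jl},M_{j'l})\ge1/2$. At most $\delta$ of this sum comes from $T^c$, so Cauchy–Schwarz gives (b).

For (c), the set $T_i$ meets some core $T_{i'}$ by maximality. Rows $i$ and $i'$ are then within total variation distance $1/2$, and $M(i',T_{i'})\ge1-\delta$. ∎

### 3.3. The Optimization Algorithm

The procedure is given in Algorithm 1. The rest of this subsection specifies lines 6–8.

> **Algorithm 1** CoreMKKM
>
> 1. **Input:** $\{\mathbf K_p\}_{p=1}^m$, $k$, $q$.
> 2. Set $\mathcal R=\mathcal R(\emptyset)$ and $\mathbf M'=\arg\min_{\mathbf Y\in\mathcal R}\|\mathbf Y\|_F$.
> 3. **repeat**
> 4. &emsp; $\mathbf M\leftarrow\mathbf M'$; &nbsp; $\mathcal R\leftarrow\mathcal R\cap\mathcal R(\mathcal T(\mathbf M))$; &nbsp; $\mathbf M'\leftarrow\arg\min_{\mathbf Y\in\mathcal R}\|\mathbf Y\|_F$.
> 5. **until** $\|\mathbf M'-\mathbf M\|_F\le\zeta/\sqrt n$.
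> 6. Cluster the points far from the cores by Theorem 2.
> 7. Attach the remaining non-core points to cores at random.
> 8. Dissolve a random set of cores and reassign their points.

When the loop ends, put $\mathcal T=\mathcal T(\mathbf M)$. Let $(\mathbf y,\mathbf z,\mathbf G)$ witness $\mathbf M'\in\mathcal R(\mathcal T)$, and put $k'=\sum_jy_j$. Corresponding rows of $\mathbf M$ and $\mathbf M'$ differ by at most $\zeta$ in $\ell_1$. Thus Eq. (6), Eq. (7) and Lemma 2(a) give

$$\sum\nolimits_l(M_{jl}-y_l)_+\le2M(j,U)+3\zeta,\qquad z_T\le\frac{2M'(T,T^c)}{|T|}\le5\delta . \tag{9}$$

**Clustering the deep points.** Let $\mathbf N=\mathbf M+\mathbf M^2+\mathbf M^3+\mathbf M^4$. Call a point $i\notin U$ *shallow* if $N(i,U)\ge\eta$, and *deep* otherwise. The next lemma shows that a deep point reaches more than one unit of $\mathbf y$. This is where the spare clusters come from.

**Lemma 3.** *Every deep point $i$ satisfies $\sum_l\min(y_l,N_{il}/\eta)\ge1.1$.*

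*Proof.* Suppose not, and let $B=\{l:y_l\le N_{il}/\eta\}$. Then $\sum_{l\in B}y_l<1.1$ and $N(i,B^c)<1.1\eta$. Put

$$f_j=1-\sum\nolimits_{l\in B}\min(M_{jl},y_l)\ge0 .$$

By Eq. (9), $f_j\le M(j,B^c)+2M(j,U)+3\zeta$. Hence

$$\sum\nolimits_{t=0}^3(\mathbf M^t\mathbf f)_i\le N(i,B^c)+2N(i,U)+12\zeta\le4\eta .$$

In particular, $f_i\le0.05$. If $f_j\le0.1$, then

$$\sum\nolimits_l\min(M_{il},M_{jl})\ge(1-f_i)+(1-f_j)-\sum\nolimits_{l\in B}y_l\ge3/4,$$

so $j\in T_i$. Markov's inequality now gives $M(i,T_i^c)+M^3(i,T_i^c)\le40\eta=\delta$. Thus $i$ is a seed, and Lemma 2(c) contradicts $N(i,U)<\eta$. ∎

If there are no deep points, put $r=0$. Otherwise $k'\ge1.1$. For deep $i$, normalize the row $(\min(y_l,N_{il}/\eta))_l$ to obtain row $i$ of a matrix $\mathbf X$. Then $X_{il}\le y_l/1.1$, so $\mathbf X$ is a soft $\lceil k'/1.1\rceil$-clustering of the deep points.

Apply Theorem 2 with $r=\lceil k'/1.05\rceil$. Since $r\le2k'$ and $r-\lceil k'/1.1\rceil+1\ge k'/25$, its factor is an absolute constant. In Eq. (3), use point $l$ as the center of column $l$. The resulting *deep clusters* have total loss at most

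$$C\sum\nolimits_{il}N_{il}\,d_p(i,l)\quad\text{in every view }p. \tag{10}$$

**Attaching the shallow points.** The cores and the deep clusters form the *provisional clusters*. Each point $i$ draws a provisional cluster $b_i$ independently, with probabilities $\Phi_{ib}$. A core point or deep point takes its own cluster. A shallow point takes the core $T$ with probability $\Phi_{iT}=N(i,T)/N(i,U)$.

**Dissolving cores.** It suffices to remove $s=|\mathcal T|+r-k$ provisional clusters. For a core with $z_T>0$, define the row vectors

$$\nu_T(j)=\frac{2G(T,j)}{z_T|T|}\ \ (j\notin T),\qquad \nu_T(j)=0\ \ (j\in T),\qquad \boldsymbol\omega_T=\boldsymbol\nu_T\mathbf M\boldsymbol\Phi .$$

By Eq. (7), $\boldsymbol\nu_T$ is a distribution with entries at most $2/|T|$. So $\boldsymbol\omega_T$ is a distribution on provisional clusters. Call $T$ *movable* if $z_T>0$ and $\omega_T(T)\le0.9$. Let $Z$ be the sum of $z_T$ over movable cores.

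**Lemma 4.** *If $s\ge1$, then $Z\ge s/20$.*

*Proof.* Let $T$ be a core with $z_T>0$ that is not movable, and put $a_j=(\mathbf M\boldsymbol\Phi)_{jT}$. Points of other cores never choose $T$, so $M(j,U)\le M(j,T)+1-a_j$. By Eq. (9),

$$\sum\nolimits_ly_l\Phi_{lT}\ge a_j-2M(j,U)-3\zeta\ge3a_j-2-2M(j,T)-3\zeta .$$

Average over $j\sim\boldsymbol\nu_T$. The mean of $a_j$ exceeds $0.9$, and the mean of $M(j,T)$ is at most $4\delta$ by Lemma 2(a). Hence $\sum_ly_l\Phi_{lT}\ge1/2$. There are therefore at most $2k'$ such cores, and $\sum_Tz_T\le Z+10\delta k'$.

Eq. (5) now gives $s\le Z+r-0.999k'$. If $r=0$, then $Z\ge s$. Otherwise $r<1+k'/1.05$ and $k'\ge1.1$, so $Z\ge s-1+1/20\ge s/20$. ∎

If $s\le0$, put $\mathcal C=\emptyset$. Otherwise mark each movable core independently with probability $1/2$. Let $\mathcal C$ consist of the marked cores $T$ for which the unmarked provisional clusters have $\boldsymbol\omega_T$-mass at least $1/20$.

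Each $T\in\mathcal C$ is then dissolved independently with probability $400z_T$, which is at most $1$ by Eq. (9). Each point with $b_i=T\in\mathcal C$ independently draws a second cluster $b_i'$ from $\boldsymbol\omega_T$, conditioned to lie outside $\mathcal C$. The point moves to $b_i'$ if $T$ is dissolved.

### 3.4. Computational Complexity and Convergence

We follow the convention of treating eigendecompositions and explicit convex programs of polynomial size as exact polynomial-time operations.

The sets $\mathcal R$ in Algorithm 1 are convex and decreasing, and $\mathbf M$ is the point of minimum norm in the previous set. Hence

$$\|\mathbf M'\|_F^2\ge\|\mathbf M\|_F^2+\|\mathbf M'-\mathbf M\|_F^2 .$$

Lemma 1 gives $\|\mathbf M'\|_F^2\le\|\mathbf P_{\Pi^*}\|_F^2\le k$. The loop therefore ends within $kn/\zeta^2+1$ rounds.

To find the scale, run a constant-factor approximation on $\sum_p\mathbf K_p$. This either finds a partition of loss zero or determines the optimum within a factor $O(m)$. We try the $O(\log(2m))$ powers of two in that range. A trial is abandoned if $\mathcal R$ becomes empty or $\|\mathbf M'\|_F^2>k$. We return the best partition found that has at most $k$ clusters.

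## 4. The Approximation Analysis

In this section we prove Theorem 1. For a sum of independent nonnegative variables, the best constant in Rosenthal's inequality has order $q/\log q$ (Johnson et al., 1985). We need a version with two levels of randomness.

**Lemma 5.** *Let $\xi_T$ be Bernoulli variables with means $\pi_T$. Let $\mathbf Y_i=(Y_{T,i})_T$ be nonnegative random vectors, each with at most one nonzero coordinate. Assume that all the $\xi_T$ and $\mathbf Y_i$ are independent, and put $\mu_{T,h}=\sum_i\mathbb EY_{T,i}^h$. If*

$$\sum\nolimits_T\pi_T\mu_{T,1}\le B,\qquad\sum\nolimits_T\pi_T\mu_{T,1}^q\le B^q,\qquad\sum\nolimits_T\pi_T\mu_{T,q}\le B^q,$$

*then*

$$\mathbb E\Big(\sum\nolimits_T\xi_T\sum\nolimits_iY_{T,i}\Big)^q\le\Big(\frac{CqB}{\ln\ln(q+16)}\Big)^q .$$

*Proof.* Expand the power into $q$-tuples of pairs $(T,i)$. A tuple partitions $[q]$ into blocks according to $T$, and each block into parts according to $i$. Its expectation is zero if some $i$ occurs with two different $T$, and it factorizes otherwise. After dropping the requirement that indices be distinct, a block of size $j$ with parts of sizes $h_1,\dots,h_a$ contributes the factor $\sum_T\pi_T\prod_c\mu_{T,h_c}$.

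Hölder's inequality gives $\mu_{T,h}\le\mu_{T,1}^{(q-h)/(q-1)}\mu_{T,q}^{(h-1)/(q-1)}$. Therefore

$$\prod\nolimits_c\mu_{T,h_c}\le(\mu_{T,1})^{\frac{q-j}{q-1}}\,(\mu_{T,1}^q)^{\frac{a-1}{q-1}}\,(\mu_{T,q})^{\frac{j-a}{q-1}} .$$

The three exponents sum to one. A second use of Hölder's inequality bounds the factor by $B^j$.

The moment is thus at most $B^q$ times the number of pairs of nested partitions of $[q]$. These numbers have exponential generating function $\exp(e^{e^x-1}-1)$. So the $q$-th is at most $q!\,x^{-q}\exp(e^{e^x})$ for every $x>0$. Take $x=\ln\ln(q+16)$. ∎

*Proof of Theorem 1.* Throughout, $C$ denotes absolute constants.

**The number of clusters.** Suppose $s\ge1$, and condition on a movable core $T$ being marked. By the symmetry that flips the marks of all other movable cores, with probability at least $1/2$ the unmarked clusters carry at least half of $1-\omega_T(T)\ge0.1$. So $T\in\mathcal C$ with overall probability at least $1/4$. Since $\sum_{\mathcal C}z_T\le Z$, we have $\sum_{\mathcal C}z_T\ge Z/5$ with probability at least $1/16$.

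Fix such a $\mathcal C$. By Lemma 4, the number of dissolved cores has mean at least $4s$. By Chebyshev's inequality, it is at least $s$ with probability at least $5/9$.

**The provisional assignment.** For $h\in\{1,q\}$, put

$$e_{p,h}=\sum\nolimits_{ij}(M_{ij}+M'_{ij})\,d_p(i,j)^h+\sum\nolimits_{i,b}\Phi_{ib}\,d_p(i,b)^h .$$

We claim that

$$\sum\nolimits_p\big(e_{p,1}^q+e_{p,q}\big)\le C^q . \tag{11}$$

Eq. (4) controls the first sum in $e_{p,h}$. Since $\mathbf M$ is doubly stochastic, the triangle inequality along a walk gives

$$\sum\nolimits_{ij}(\mathbf M^t)_{ij}\,d_p(i,j)^h\le t^{2h}\sum\nolimits_{ij}M_{ij}\,d_p(i,j)^h . \tag{12}$$

Let $\boldsymbol\ell^0$ be the total loss vector of the provisional clusters. A core $T$ has loss vector $\frac1{2|T|}\sum_{j,j'\in T}\mathbf d(j,j')$. So Lemma 2(b), Eq. (10) and Eq. (12) give $\|\boldsymbol\ell^0\|\le C$. Core points and deep points together contribute at most $(\ell_p^0)^h$ to the second sum.

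For a shallow point $i$ and $j\in T$, use $d_p(i,T)^h\le4^h\big(d_p(i,j)^h+d_p(j,T)^h\big)$. The pair $(i,j)$ has weight at most $N_{ij}/\eta$, and the columns of $\mathbf N$ sum to $4$. Eq. (12) and the bound on $\boldsymbol\ell^0$ then prove Eq. (11).

**The reassignment.** Fix a view $p$. Let $\xi_T$ indicate that $T\in\mathcal C$ is dissolved. Let $Y_{T,i}=d_p(T,b_i')$ if $b_i=T$, and $Y_{T,i}=0$ otherwise. Using the provisional centroids as centers, the output $\Pi$ satisfies

$$\ell_p(\Pi)\le2\sum\nolimits_id_p(i,b_i)+2\sum\nolimits_T\xi_T\sum\nolimits_iY_{T,i}. \tag{13}$$

Lemma 5 applies to the first sum, with a single group and $B^q=e_{p,1}^q+e_{p,q}$.

For the second sum, note that $\sum_i\Phi_{iT}\le(1+4/\eta)|T|$. Conditioning $\boldsymbol\omega_T$ raises probabilities by a factor of at most $20$. Hence $\mu_{T,h}\le C|T|\,\mathbb E_{b\sim\boldsymbol\omega_T}d_p(T,b)^h$.

We may generate $b\sim\boldsymbol\omega_T$ by a path $i\to j\to l\to b$. Here $i$ is uniform in $T$, and the three steps have probabilities $2G_{ij}/z_T$, $M_{jl}$ and $\Phi_{lb}$. Put $\mathbf g_T=|T|\boldsymbol\nu_T$. The triangle inequality gives

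$$\mu_{T,h}\le C^h\big(u_{T,h}+v_{T,h}/z_T\big),$$

where $v_{T,h}=\sum_{i\in T,j\notin T}G_{ij}\,d_p(i,j)^h$ and

$$u_{T,h}=\sum_{i\in T}d_p(T,i)^h+\sum_{j,l}g_T(j)M_{jl}\,d_p(j,l)^h+\sum_{l,b}(\mathbf g_T\mathbf M)(l)\,\Phi_{lb}\,d_p(l,b)^h .$$

By Eq. (7) and $\mathbf G\le\mathbf M'$, all entries of $\mathbf g_T$ and of $\sum_Tz_T\mathbf g_T$ are at most $2$. This remains true after multiplication by $\mathbf M$. Consequently,

$$u_{T,h}\le3e_{p,h},\qquad\sum\nolimits_Tz_Tu_{T,h}\le3e_{p,h},\qquad\sum\nolimits_Tv_{T,h}\le e_{p,h}.$$

The first two bounds give $\sum_Tz_Tu_{T,1}^q\le(3e_{p,1})^q$. Since $\pi_T=400z_T$, the hypotheses of Lemma 5 hold with

$$B^q=C^q\Big(e_{p,1}^q+e_{p,q}+\sum\nolimits_Tz_T^{1-q}v_{T,1}^q\Big).$$

Summing over $p$ and using Eqs. (8), (11) and (13), we obtain

$$\mathbb E\|\boldsymbol\ell(\Pi)\|^q\le\Big(\frac{Cq}{\ln\ln(q+16)}\Big)^q .$$

By Markov's inequality, $\|\boldsymbol\ell(\Pi)\|$ exceeds $2Cq/\ln\ln(q+16)$ with probability at most $1/4$. One run therefore succeeds with probability at least $\frac1{16}(\frac59-\frac14)$, and repetition makes failure exponentially unlikely.

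For $q=\infty$, use the exponent $\max(2,\lceil\log_2m\rceil)$. This norm is within a factor $2$ of the maximum norm. ∎

## 5. The Hardness Analysis

We now show that neither bound in Theorem 1 can be improved.

**Theorem 3.** *There is an absolute constant $c>0$ with the following properties.*

*(a) For every sufficiently large fixed integer $q$, approximating Eq. (2) within $c\,q/\log\log q$ is NP-hard.*

*(b) For $q=\infty$, no polynomial-time algorithm achieves $c\log m/\log\log\log m$ for all large $m$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N\,\log\log\log N)})$. For randomized algorithms, the same holds with BPTIME.*

Bhattacharya et al. (2014) obtain their lower bound by turning label conflicts into load. We nest two constructions of this kind. One governs which cores are dissolved, and the other governs where their points go.

We use the following standard form of Label Cover (Arora et al., 1998; Raz, 1998; Feige, 1998). For each integer $g\ge2$, a 3SAT formula of size $N$ can be mapped in time $N^{O(\log g)}$ to a simple biregular bipartite graph $(\mathcal U,\mathcal V)$. Each edge $uv$ carries a map $\pi_{uv}$ from labels of $u$ to labels of $v$. Degrees are at most $D$ and label sets have size at most $R$, where $D,R\le g^{O(1)}$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a fraction $1/(4g^2)$ of the edges.

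An *item* is a pair $(u,\sigma)$, where $\sigma$ is a label of $u\in\mathcal U$. A *clique at* $v$ is a set of items on neighbours of $v$, any two of which either share their vertex or project to different labels of $v$. A satisfying labeling uses at most one item of any clique.

**Lemma 6.** *Let the formula be unsatisfiable. Give the items nonnegative integer masses of total at least $|\mathcal U|$. Let $h(v)$ be the largest mass of a clique at $v$ with at most $g$ items, replaced by $0$ if this mass is below $g$. Then $\mathbb E_vh(v)\ge1/(4R)$.*

*Proof.* Let $n_u$ be the mass on the items of $u$. Suppose first that the vertices with $n_u\ge g$ carry mass at least $|\mathcal U|/2$. The $g$ heaviest items of such a vertex have mass at least $\max(g,n_u/R)$. So $h(v)\ge n_u/R$ for each neighbour $v$, and averaging over edges gives $\mathbb Eh\ge1/(2R)$.

Otherwise, at least a fraction $1/(2g)$ of $\mathcal U$ has positive mass. Label each such vertex by one of its items of positive mass. If $h(v)=0$, these labels have fewer than $g$ distinct projections at $v$, and we give $v$ the most frequent one. This satisfies at least a fraction $\frac1g\big(\frac1{2g}-\Pr[h>0]\big)$ of the edges. Hence $\Pr[h>0]\ge1/(4g)$ and $\mathbb Eh\ge1/4$. ∎

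*Proof of Theorem 3.* **Construction.** Take a large integer $g_1$, and put $g_2=\lceil\log_2g_1\rceil$ and $t=g_1g_2$. From the same formula, build an *inner* instance $(\mathcal U',\mathcal V',D',R')$ with parameter $g_2$. Then build an *outer* instance $(\mathcal U,\mathcal V,D,R)$ with parameter $g_0=8tR'$.

A view is indexed by:

- a pair $(v,v')\in\mathcal V\times\mathcal V'$;
- a clique at $v$ with at most $g_1$ outer items;
- for each item $a$ of this clique, a clique at $v'$ with at most $g_2$ inner items.

Let $E_p$ be the set of pairs $(a,\iota)$ that view $p$ selects, where $\iota$ is in the inner clique of $a$. Every single pair occurs as some $E_p$. Since $\log g_0=O(g_2)$, the number of views satisfies

$$m\le|\mathcal V||\mathcal V'|(1+DR)^{g_1}(1+D'R')^{t}=|\mathcal V||\mathcal V'|\,e^{O(t\log\log t)} . \tag{14}$$

For each outer item $a$, create $|\mathcal U'|$ *mobile* points. For each pair $(a,\iota)$, create an *anchor* consisting of $2tm$ points. Take orthonormal vectors $\mathbf e_a$ and $\mathbf e_{a,\iota}$. In view $p$, the mobile points of $a$ lie at $tm\,\mathbf e_a$, and the anchor $(a,\iota)$ lies at

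$$tm\,\mathbf e_a+\mathbb 1[(a,\iota)\in E_p]\,\mathbf e_{a,\iota}.$$

With $A$ outer items and $I$ inner items, put $k=A(I+1)-|\mathcal U|$.

**Satisfiable formulas.** Give every anchor its own cluster. For each of the $|\mathcal U|$ outer items $a$ in a satisfying labeling, send one mobile point to each anchor $(a,\iota)$ with $\iota$ in the inner satisfying labeling. For every other $a$, the mobile points form one cluster. This uses $k$ clusters. Each $E_p$ contains at most one anchor that received a point, so every loss is at most $1$.

**Unsatisfiable formulas.** Consider a partition with at most $k$ clusters. We may assume that all losses are below $tm$, since otherwise both conclusions below are immediate. Then no cluster mixes two outer items. Also, every anchor is a strict majority in some cluster, because otherwise the view that selects it alone has loss at least $tm$.

Each outer item therefore uses at least $I$ clusters. Hence at least $|\mathcal U|$ outer items use exactly $I$, and we call these *closed*. For closed $a$, each cluster has its own majority anchor $(a,\iota)$. Let $\mu_a(\iota)$ count the mobile points in that cluster, so that $\sum_\iota\mu_a(\iota)=|\mathcal U'|$. The coordinates $\mathbf e_{a,\iota}$ give

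$$\ell_p\ge\frac12\sum_{(a,\iota)\in E_p,\ a\text{ closed}}\mu_a(\iota). \tag{15}$$

Apply Lemma 6 to the outer instance, with mass one on each closed item. At least a fraction $1/(4Rg_0)$ of the vertices $v$ have a clique of $g_0$ closed items. Fix such a clique. For each item $a$ in it, let $h_a$ be the function of Lemma 6 for the inner masses $\mu_a$. Then $Y(v')=\sum_ah_a(v')$ has mean at least $g_0/(4R')=2t$.

Let $H(v')$ be the sum of the $g_1$ largest terms of $Y(v')$, so that $H\ge Y/g_0$. Every nonzero term is at least $g_2$, so $Y\ge t$ implies $H\ge t$. Therefore

$$\mathbb E_{v'}H^q\ge\frac{t^{q-1}}{g_0}\,\mathbb E\big[Y\,\mathbb 1[Y\ge t]\big]\ge\frac{t^q}{g_0}.$$

By Eq. (15), some view indexed by $(v,v')$ has loss at least $H(v')/2$. With Eq. (14), we conclude that

$$\max_p\ell_p\ge\frac t2,\qquad\frac1m\sum\nolimits_p\ell_p^q\ge\Big(\frac t2\Big)^qe^{-C t\log\log t}.$$

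**Parameters.** For (a), take the largest $g_1$ with $Ct\log\log t\le q$. The reduction takes polynomial time, and the gap is at least $t/(2e)=\Omega(q/\log\log q)$.

For (b), take $g_1=\lceil\log_2N\rceil$. Then $\log(|\mathcal V||\mathcal V'|)=O(t)$, so $\log m=O(t\log\log t)$. The gap is at least $t/2=\Omega(\log m/\log\log\log m)$. The reduction takes time $e^{O(t\log\log t)}=N^{O(\log\log N\,\log\log\log N)}$. ∎

## 6. Conclusion

We have shown that min-max multiple kernel $k$-means with $k$ clusters has approximation threshold $\Theta(\log m/\log\log\log m)$, and that its $\ell_q$ version has threshold $\Theta(q/\log\log q)$. Under the assumption of Theorem 3, robustness to $m$ views is therefore strictly harder than robustness to $m$ groups in one metric.

The results concern the $k$-means loss, and they give no multiplicative guarantee for kernel alignment. The constants are large, and we have not evaluated the algorithm experimentally. Natural next steps are to find the best constant for $q=2$ and a practical way to impose the core constraints.

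## Appendix: Proof of Theorem 2

The proof combines the single-swap analysis of local search (Arya et al., 2004; Kanungo et al., 2004; Gupta and Tangwongsan, 2008) with the barrier of Batson et al. (2012). Swaps guided by a spectral potential were used for experimental design by Allen-Zhu et al. (2021). Norms in this appendix are Euclidean or operator norms.

### A.1. One Kernel

The following is the rounding of Charikar et al. (2002), written for squared distances.

**Lemma 7.** *Given a soft $k$-clustering $\mathbf X$ and a kernel $\mathbf K$, one can find in polynomial time a partition with at most $k$ clusters and loss at most $\rho\,\mathrm{Tr}(\mathbf K(\mathbf I-\mathbf M_{\mathbf X}))$, where $\rho=176$.*

*Proof.* Place mass $\max_iX_{il}$ at the optimal center $\mathbf c_l$ in Eq. (3), and put $c_i=\sum_lX_{il}\|\mathbf x_i-\mathbf c_l\|^2$. The closed ball of radius $t_i=\sqrt{2c_i}$ around $\mathbf x_i$ has mass at least $1/2$.

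Scan the points by increasing $t_i$, and keep $i$ if it is farther than $2t_i$ from all points kept so far. Assign each point to its nearest kept point, at distance $e_i\le2t_i$. If the number $N$ of kept points is at most $k$, we are done.

Otherwise, for kept $v$, let $D_v$ be the distance to the nearest other kept point, and let $n_v$ count the points assigned to $v$. The open balls of radii $D_v/2$ are disjoint and have masses $m_v\ge1/2$. So $f_v=(1-m_v)_+\le1/2$ and $\sum_vf_v\ge N-k$. If $i$ is assigned to $v$, then $f_v(D_v/2-e_i)_+^2\le c_i$, and hence $f_vD_v^2\le40c_i$. The $2(N-k)$ smallest values of $n_vD_v^2$ therefore sum to at most $80\sum_ic_i$.

With consistent tie-breaking, the nearest-neighbour graph of the kept points is a forest. Two-colour it, and choose $N-k$ of these $2(N-k)$ points of one colour. Merge the cluster of each into that of its nearest neighbour. The loss is at most $(16+160)\sum_ic_i$. ∎

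### A.2. An Improving Swap

Consider vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$. The scatter of a partition is $\mathbf A=\sum_j(\mathbf x_j-\mathbf c(j))(\mathbf x_j-\mathbf c(j))^\top$, where $\mathbf c(j)$ is the centroid of the cluster of $j$. Using other centers only increases this sum in the order $\preceq$, and splitting a cluster only decreases it. Assume the following.

**(H)** For every $\mathbf Q\succeq0$, we can find a partition with at most $k$ clusters whose scatter satisfies $\langle\mathbf Q,\mathbf A\rangle\le\mathrm{Tr}\,\mathbf Q$.

Let $k<r<n$, $\tau=2^{-9}$ and $\Lambda=\tau^2(r-k)/48$.

**Lemma 8.** *Let a partition with $r$ clusters have scatter $\mathbf A\prec u\mathbf I$. Put $\mathbf R=(u\mathbf I-\mathbf A)^{-1}$, $\alpha=\mathrm{Tr}(\mathbf R^2\mathbf A)$ and $\sigma=\mathrm{Tr}\,\mathbf R^2$. Suppose that $\mathrm{Tr}(\mathbf R(\mathbf A+\mathbf I))\le\Lambda$ and $\alpha>300\sigma$. Then we can find a partition with $r$ clusters and scatter $\mathbf A'\prec u\mathbf I$ such that*

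$$\mathrm{Tr}(u\mathbf I-\mathbf A')^{-1}\le\mathrm{Tr}\,\mathbf R-\frac{\alpha}{4r}.$$

*Proof.* Put $\Gamma=\alpha+\sigma$, $\beta=\tau\Gamma/\Lambda$, $\theta=\tau\beta/8$ and $\mathbf Q=\mathbf R^2+\beta\mathbf R$.

**Small updates.** Suppose that $\mathbf A'\preceq\mathbf A+\mathbf E-\mathbf D$, where $\mathbf E,\mathbf D\succeq0$ and $\langle\mathbf Q,\mathbf E+\mathbf D\rangle\le8\theta$. Let $\mathbf Y=\mathbf R^{1/2}(\mathbf E-\mathbf D)\mathbf R^{1/2}$ and $\mathbf W=\mathbf R^{1/2}(\mathbf E+\mathbf D)\mathbf R^{1/2}$. Then $-\mathbf W\preceq\mathbf Y\preceq\mathbf W$ and $\mathrm{Tr}\,\mathbf W\le\tau$.

Thus $\mathbf Y=\mathbf W^{1/2}\mathbf Z\mathbf W^{1/2}$ for a symmetric contraction $\mathbf Z$, and $\mathbf Y^2\preceq\tau\mathbf W$. It follows that $(\mathbf I-\mathbf Y)^{-1}\preceq\mathbf I+\mathbf Y+2\tau\mathbf W$. Hence $\mathbf A'\prec u\mathbf I$, and

$$\mathrm{Tr}(u\mathbf I-\mathbf A')^{-1}-\mathrm{Tr}\,\mathbf R\le\langle\mathbf Q,\mathbf E-\mathbf D\rangle+\beta\langle\mathbf R,\mathbf D\rangle+2\tau\langle\mathbf Q,\mathbf E+\mathbf D\rangle . \tag{16}$$

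**The reference partition.** Apply (H) to $\mathbf Q$, and measure distances in the norm defined by $\mathbf Q$. Let $a_j$ and $o_j$ be the squared distances from $\mathbf x_j$ to its current and reference centroids. Their totals $a$ and $o$ satisfy

$$a\ge\alpha,\qquad o\le\sigma+\tau\Gamma,\qquad a+o\le2\Gamma .$$

Map each reference cluster to the current cluster with the nearest centroid. For a point $j$, call the image of its reference cluster its *backup*. Let $a_j'$ be its squared distance to the centroid of the backup. Then $a_j'\le(2\sqrt{o_j}+\sqrt{a_j})^2$. With the weight $w_j=a_j+o_j$, this gives

$$a_j'-a_j\le a_j/8+36o_j,\qquad a_j'+a_j\le6w_j . \tag{17}$$

**Blocks.** Within each reference cluster, pack the points with $w_j\le\theta$ into blocks of weight at most $2\theta$, all but at most one of weight at least $\theta$. For a point with $w_j>\theta$, create $N_j=\lceil w_j/\theta\rceil$ copies of the block $\{j\}$. The number of blocks is $N\le k+4\Gamma/\theta$.

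Call a current cluster *heavy* if its weight exceeds $\theta$, and *light* otherwise. There are $h\le2\Gamma/\theta$ heavy clusters. Hence $N+h\le k+48\Lambda/\tau^2=r$.

**Pairing.** The degree of a current cluster is the number of blocks whose backup it is. Let $n_0,n_1,n_2$ count the light clusters of degree $0$, degree $1$ and degree at least $2$. Pair each light cluster of degree $1$ with its block.

The remaining $N'=N-n_1$ blocks satisfy $N'\ge2n_2$. Also $n_0+n_2\ge N'$, because $r\ge N+h$. So $n_0\ge N'/2$. Pair each remaining block with a uniformly random light cluster of degree $0$. Every cluster is then used at most twice in expectation.

**Swaps.** For a pair $(B,S)$, make the block $B$ a new cluster and send each point of $S\setminus B$ to its backup. By the pairing, this backup is never $S$. Split clusters if fewer than $r$ remain.

Let $\mathbf D$ be the sum of the current scatter terms of the moved points. Let $\mathbf E$ be the sum of their new terms, taken about the reference centroid for $B$ and about the old backup centroids for $S\setminus B$. If $B$ is one of $N_j$ copies of $\{j\}$, the new term of $j$ is zero, and we put only a fraction $1/N_j$ of its current term in $\mathbf D$.

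In all cases $\mathbf A'\preceq\mathbf A+\mathbf E-\mathbf D$ and $\langle\mathbf Q,\mathbf E+\mathbf D\rangle\le2\theta+6\theta$. Summing over blocks and taking expectations, Eq. (17) gives

$$\sum\langle\mathbf Q,\mathbf E-\mathbf D\rangle\le o-a+2(a/8+36o),\qquad\sum\mathbf D\preceq3\mathbf A,\qquad\sum\langle\mathbf Q,\mathbf E+\mathbf D\rangle\le26\Gamma .$$

The right sides of Eq. (16) therefore have expected sum at most

$$-\tfrac34\alpha+73\sigma+128\tau\Gamma=-\tfrac12\alpha+73.25\,\sigma\le-\tfrac14\alpha .$$

Since $N\le r$, some pair has the required effect. We find it by trying all the pairs. ∎

### A.3. Lowering the Barrier

Put $u^*=300+602d/\Lambda$. We show that (H) yields a partition with $r$ clusters and $\mathbf A\preceq u^*\mathbf I$.

Apply (H) to $\mathbf I$ and split clusters until there are $r$. Then $\mathrm{Tr}\,\mathbf A\le d$. Start at $u=u^*+d$, where $\mathrm{Tr}(\mathbf R(\mathbf A+\mathbf I))\le2d/u^*\le\Lambda$. This quantity equals $(u+1)\mathrm{Tr}\,\mathbf R-d$, so swaps preserve the bound. Apply Lemma 8 until $\alpha\le300\sigma$.

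Every eigenvalue $\lambda<u$ of $\mathbf A$ satisfies

$$\frac{\lambda-300}{u-\lambda}\le(u-300)\frac{\lambda-300}{(u-\lambda)^2}.$$

So when the swaps stop, $\mathrm{Tr}(\mathbf R\mathbf A)\le300\,\mathrm{Tr}\,\mathbf R$. Since $\mathrm{Tr}(\mathbf R\mathbf A)=u\,\mathrm{Tr}\,\mathbf R-d$, we get

$$\mathrm{Tr}(\mathbf R(\mathbf A+\mathbf I))\le\frac{301d}{u-300}\le\frac\Lambda2 .$$

Now replace $u$ by $\max\big(u^*,\,u-1/(2\|\mathbf R\|)\big)$. This at most doubles $\mathbf R$, so the bound $\Lambda$ still holds. Repeat until $u=u^*$.

Since $u\|\mathbf R\|\le1+\Lambda\le r$, there are $O(r\log(2d))$ stages. Within a stage, $\mathrm{Tr}\,\mathbf R$ lies in $[d/u,(d+\Lambda)/u]$, and each swap lowers it by at least $75d/(ru^2)$. As $u=O(d)$, the total number of swaps is polynomial.

### A.4. Completion of the Proof

If $r\ge n$, use singletons. Otherwise put $\mathbf L=\mathbf I-\mathbf M_{\mathbf X}$ and $\mathbf L_\epsilon=\mathbf L+\epsilon\mathbf I$ for a small $\epsilon>0$. The matrix $\mathbf M_{\mathbf X}$ is positive semidefinite and doubly stochastic, and its trace is at most $k$. Let the columns of $\mathbf V$ be its orthonormal eigenvectors with eigenvalue above $1/2$. There are $d\le2k$ of them.

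The rows of $\mathbf F=\rho^{-1/2}\mathbf L_\epsilon^{-1/2}\mathbf V$ satisfy (H). Indeed, apply Lemma 7 to the kernel $\mathbf F\mathbf Q\mathbf F^\top$ and use $\rho\,\mathbf F^\top\mathbf L\mathbf F\preceq\mathbf I$. We obtain a partition with at most $r$ clusters and

$$\mathbf F^\top(\mathbf I-\mathbf P_\Pi)\mathbf F\preceq u\mathbf I,\qquad u=O\Big(\frac r{r-k+1}\Big).$$

For $r>k$ this is Section A.3. For $r=k$, (H) applied to $\mathbf I$ gives $u=d$.

Put $c_1=\rho u+2$. Since $\mathbf L_\epsilon^{-1}\preceq\rho\mathbf F\mathbf F^\top+2\mathbf I$, we have $\|(\mathbf I-\mathbf P_\Pi)\mathbf L_\epsilon^{-1/2}\|^2\le c_1$. That is, $\mathbf I-\mathbf P_\Pi\preceq c_1\mathbf L_\epsilon$.

Choose $\epsilon$ below every positive eigenvalue of $\mathbf L$ and with $c_1\epsilon n<1/2$. The null space of $\mathbf L$ is spanned by the indicators $\mathbf f$ of the connected components of the support graph of $\mathbf M_{\mathbf X}$. Each has $\mathbf f^\top(\mathbf I-\mathbf P_\Pi)\mathbf f<1/2$, whereas a cluster meeting both the component and its complement would contribute at least $1/2$. So $\mathbf I-\mathbf P_\Pi$ vanishes on this null space. On its orthogonal complement $\mathbf L_\epsilon\preceq2\mathbf L$, and hence $\mathbf I-\mathbf P_\Pi\preceq2c_1\mathbf L$. ∎

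## References

Allen-Zhu, Z., Li, Y., Singh, A., and Wang, Y. Near-optimal discrete optimization for experimental design: a regret minimization approach. *Mathematical Programming*, 2021.

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 1998.

Arya, V., Garg, N., Khandekar, R., Meyerson, A., Munagala, K., and Pandit, V. Local search heuristics for k-median and facility location problems. *SIAM Journal on Computing*, 2004.

Bang, S., Yu, Y., and Wu, W. Robust multiple kernel k-means clustering using min-max optimization. arXiv preprint, 2018.

Batson, J., Spielman, D., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 2012.

Bhattacharya, S., Chalermsook, P., Mehlhorn, K., and Neumann, A. New approximability results for the robust k-median problem. *SWAT*, 2014.

Chakrabarty, D., Conroy, J., and Sarkar, A. Clustering in varying metrics. arXiv:2510.07860, 2025.

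Charikar, M., Guha, S., Tardos, É., and Shmoys, D. A constant-factor approximation algorithm for the k-median problem. *Journal of Computer and System Sciences*, 2002.

Chlamtáč, E., Makarychev, Y., and Vakilian, A. Approximating fair clustering with cascaded norm objectives. *SODA*, 2022.

Feige, U. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.

Ghadiri, M., Singh, M., and Vempala, S. Constant-factor approximation algorithms for socially fair k-clustering. arXiv:2206.11210, 2022.

Gupta, A. and Tangwongsan, K. Simpler analyses of local search algorithms for facility location. arXiv preprint, 2008.

Huang, H.-C., Chuang, Y.-Y., and Chen, C.-S. Multiple kernel fuzzy clustering. *IEEE Transactions on Fuzzy Systems*, 2012.

Johnson, W., Schechtman, G., and Zinn, J. Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. *Annals of Probability*, 1985.

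Kanungo, T., Mount, D., Netanyahu, N., Piatko, C., Silverman, R., and Wu, A. A local search approximation algorithm for k-means clustering. *Computational Geometry*, 2004.

Kumar, A. and Kannan, R. Clustering with spectral norm and the k-means algorithm. *FOCS*, 2010.

Liang, W., Liu, X., Liu, Y., Ma, C., Zhao, Y., Liu, Z., and Zhu, E. Consistency of multiple kernel clustering. *ICML*, 2023.

Liu, X., Zhu, E., Liu, J., Hospedales, T., Wang, Y., and Wang, M. SimpleMKKM: Simple multiple kernel k-means. arXiv:2005.04975, 2020.

Makarychev, Y. and Vakilian, A. Approximation algorithms for socially fair clustering. *COLT*, 2021.

Raz, R. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.

Sinop, A. K. How to round subspaces: a new spectral clustering algorithm. *SODA*, 2016.
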